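# Robust and efficient Breusch–Godfrey tests: the $n^{3/4}$ threshold and the maximin power under independently placed outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proportion of outliers of order $n^{-1/2}$ usually forces a test to trade efficiency for robustness. Lagrange multiplier (LM) tests for correlation obey a different law. We consider a linear regression with normal errors and bounded regressors. Each response is replaced, independently and with probability $\epsilon$, by an arbitrary value that may change from one individual to another. For autocorrelation of fixed order, and for other sparse correlation patterns, the local minimax detection boundary is $n^{-1/2}+\epsilon^2$. The local power of the classical test can be retained if and only if the expected number of outliers is $o(n^{3/4})$, and $\beta$-score tests retain it. For first-order autocorrelation $\rho>0$, with known regression parameters and $\epsilon$ of order $n^{-1/4}$, we obtain a variational formula for the limiting maximin power among all tests. It exceeds the level exactly when $\rho/\epsilon^2>2\pi/3$. Statistics built from a bounded odd score at lag one need $\rho/\epsilon^2>\pi$. The optimal threshold is attained by three times the lag-one sign autocorrelation minus the lag-three one.

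**JEL classification:** C12, C22.

## 1. Introduction

Two LM tests are routinely run after fitting a linear regression: that of Breusch and Pagan (1979) for heteroscedasticity, and that of Breusch (1978) and Godfrey (1978) for autocorrelation. A few outliers can decide the outcome of either. Martín (2023) made the first one robust through the density power divergence of Basu et al. (1998), extending the $\beta$-score tests of Basu et al. (2022). In her contamination scheme, every individual has a small probability of being replaced by an outlier with its own value. Her paper closes by announcing work on the Breusch–Godfrey test and by pointing to the other LM tests of Breusch and Pagan (1980). Two questions lie behind this programme. How many outliers can be tolerated at no cost in efficiency? Which test is best when there are more?

For hypotheses on marginal distributions there is a classical theory, due to Huber (1965) and Rieder (1978); see also Heritier and Ronchetti (1994). The critical proportion of outliers is $n^{-1/2}$, and for one-sided alternatives the best test clips the score. Heteroscedasticity is a hypothesis of this kind. For $\sigma_1<\sigma_2$, the $\mathcal N(0,\sigma_2^2)$ density dominates $\sigma_1/\sigma_2$ times the $\mathcal N(0,\sigma_1^2)$ density, so a proportion $\epsilon$ of outliers can imitate a change of variance of order $\epsilon$.

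Less is known for correlation. The rank tests of Dufour (1981) are exact for independent observations that are symmetric about a common centre, a property that arbitrary outliers destroy. Autocovariances of transformed residuals were used by Bustos and Yohai (1986) and Li (1988). A recent preprint (arXiv:2612.17820) gives robust score tests for correlation between equations. Martin and Yohai (1986) and Alqallaf et al. (2009) studied the first-order influence of isolated outliers in time series and in multivariate data. It is an easy computation in their spirit that a product of bounded odd scores has a bias of order only $\epsilon^2$ at independence. Neither this observation nor the product form of the statistic is claimed as new.

What we have not found in earlier work is the best possible performance under this contamination. This paper establishes three facts about it.

1. The order $\epsilon^2$ cannot be improved by any test, whatever the sample size. A normal vector whose absolute correlations sum to at most $\epsilon^2/270$ in each row can be confounded *exactly* with an independent one.
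2. For normal regressions with finitely many sparse correlation parameters, full local efficiency is possible if and only if $\epsilon=o(n^{-1/4})$.
3. At $\epsilon\asymp n^{-1/4}$, for first-order autocorrelation and known regression parameters, the limiting maximin power can be determined. Clipping the LM score does not attain it in general, because the best test must use lags at which the alternative carries no first-order signal.

Section 2 describes the model and Section 3 states the main results. The $\beta$-score tests are derived in Section 4. Section 5 treats the critical contamination, and Section 6 a distribution-free sign test. Section 7 concludes. The longer proofs are in the Appendix.

## 2. Basic model and testing specifications

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\xi,\xi'$ be independent standard normal variables. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_F$ is the Frobenius norm.

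**Definition 1.** The uncontaminated model is
$$Y_i^\circ=x_i^Tb+\sigma e_i,\quad i=1,\dots,n,\qquad (e_1,\dots,e_n)^T\sim\mathcal N(0,\Omega_\theta),$$
where the $x_i\in\mathbb R^p$ are fixed, $\theta\in\mathbb R^r$, and $\Omega_\theta$ is a correlation matrix. We test $H_0:\theta=0$.

The dimensions $p$ and $r$ are fixed. We assume the following for a constant $L\ge1$.

* **(A1)** $\|x_i\|\le L$, and the eigenvalues of $n^{-1}\sum_ix_ix_i^T$ are at least $1/L$.
* **(A2)** For $\|\theta\|\le1/L$,
$$\Big\|\Omega_\theta-I-\sum_{k=1}^r\theta_kA_k\Big\|_\infty\le L\|\theta\|^2 .$$
Each $A_k$ is symmetric, with zero diagonal, entries bounded by $L$ and at most $L$ nonzero entries per row. The eigenvalues of $\Gamma_n=\big(\operatorname{tr}(A_kA_l)/(2n)\big)_{k,l}$ are at least $1/L$.

The Breusch–Godfrey alternatives are stationary AR($r$) or MA($r$) errors, scaled to unit variance. They satisfy (A2) with $(A_k)_{ij}=1\{|i-j|=k\}$. Indeed, their spectral densities equal $1+2\sum_k\theta_k\cos k\omega$ up to a remainder whose Fourier coefficients have absolute sum $O(\|\theta\|^2)$. Random effects in a panel of fixed length are another example.

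**Definition 2.** Under $\epsilon$-contamination, each $Y_i^\circ$ is replaced with probability $\epsilon\in(0,1)$, independently across individuals and of the errors. The observed response is $Y_i$.

* In the *narrow* scheme, which is that of Martín (2023), the replacement is an arbitrary fixed number $y_i$.
* In the *wide* scheme, the replacements are drawn, conditionally independently, from arbitrary Markov kernels $K_i(Y_i^\circ,\cdot)$.

The wide scheme includes additive outliers and unequal probabilities $\epsilon_i\le\epsilon$. All guarantees below are proved for the wide scheme and all impossibility statements for the narrow one. Every theorem therefore holds for both.

The *worst-case size* of a test is the supremum of its rejection probability at $\theta=0$ over $b$, $\sigma$ and the outliers. Its *worst-case power* at $\theta$ is the corresponding infimum. We write $e_i^*=(Y_i-x_i^Tb)/\sigma$.

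## 3. Main theoretical results

Call a correlation matrix $\Omega$ *confounded with independence* if there are two prior distributions for $(y_1,\dots,y_n)$, one used with $\Omega$ and one with $I$, that give the same distribution of the observations. In that case no test has worst-case power above its worst-case size, even when $b$ and $\sigma$ are known.

**Theorem 1.**

(a) For every $n$ and $\epsilon$, every correlation matrix with $\|\Omega-I\|_\infty\le\epsilon^2/270$ is confounded with independence.

(b) For each $c<\pi/2$ there is $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $|\rho|\le c\epsilon^2$, then $\Omega=(\rho^{|i-j|})$ is confounded with independence for every $n$.

Appendix A contains the proof. Part (a) requires neither sparsity nor stationarity.

**Theorem 2.** Assume (A1)–(A2), and put $\delta_n=n^{-1/2}+\epsilon^2$.

(a) For each $\gamma>0$ there are $c,C>0$, depending only on $\gamma,p,r,L$, with the following properties. If $\|\theta\|\le c\delta_n$, the worst-case power of any test exceeds its worst-case size by at most $\gamma$. If $C\delta_n\le c$, there is a test with worst-case size at most $\gamma$ and worst-case power at least $1-\gamma$ at all $\theta$ with $C\delta_n\le\|\theta\|\le c$.

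(b) Let $\Gamma_n\to\Gamma$, $\epsilon=\epsilon_n$ and $\alpha\in(0,1)$. Let
$$\Pi(h)=P\{\chi_r^2(h^T\Gamma h)>\chi^2_{r,\alpha}\}$$
be the limiting power of the classical LM test at $\theta=h/\sqrt n$ on uncontaminated data. Tests with asymptotic worst-case size at most $\alpha$ and asymptotic worst-case power at least $\Pi(h)$, for every $h$, exist if and only if $\epsilon_n=o(n^{-1/4})$.

The proof is given at the end of the next section.

## 4. Derivation of the Breusch–Godfrey $\beta$-score LM tests

For a standardized normal pair, the $\beta$-score of the correlation at zero is proportional to $\psi(y)\psi(y')$, where $\psi(y)=ye^{-\beta y^2/2}$. This leads to the vector $S=(S_1,\dots,S_r)^T$ with
$$S_k(b,\sigma)=\frac1n\sum_{i<j}(A_k)_{ij}\,\psi\Big(\frac{Y_i-x_i^Tb}{\sigma}\Big)\psi\Big(\frac{Y_j-x_j^Tb}{\sigma}\Big).$$
Let $\tilde b$ be a least absolute deviations estimator. Let $\tilde\sigma$ be the median of its absolute residuals divided by $\Phi^{-1}(3/4)$, and put $\tilde S=S(\tilde b,\tilde\sigma)$. The test-statistic is
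$$R_{n,\beta}=n(1+2\beta)^3\,\tilde S^T\Gamma_n^{-1}\tilde S .$$

By an *odd kernel* we mean a bounded measurable function $B(y,y')$ that is odd in each argument. We write $\langle B\rangle=E[B(\xi,\xi')\xi\xi']$.

**Lemma 3.** Let $\|\Omega-I\|_\infty\le1/2$.

(a) Let $f_J$ be square-integrable functions of $(e_i,e_i^*)_{i\in J}$. Suppose that $|J|\le2$ and that each index belongs to at most $d$ of the sets $J$. Then $\operatorname{Var}\sum_Jf_J\le Cd\sum_J\operatorname{Var}f_J$ for an absolute constant $C$.

(b) Let $Q_i$ be the law of $e_i^*$ given that individual $i$ is replaced. For an odd kernel $B$ and $i\ne j$,
$$EB(e_i^*,e_j^*)=\Omega_{ij}\langle B\rangle+\epsilon^2\iint B\,dQ_i\,dQ_j+O\big(\sup|B|\,(\epsilon|\Omega_{ij}|+\Omega_{ij}^2)\big).$$

*Proof.* (a) If $J$ and $J'$ are disjoint, the covariance of $f_J$ and $f_{J'}$ equals that of $E[f_J\mid e_J]$ and $E[f_{J'}\mid e_{J'}]$. The maximal correlation of two jointly normal vectors is their first canonical correlation (Kolmogorov and Rozanov, 1960). Here it is at most $2\sum_{i\in J,\,j\in J'}|\Omega_{ij}|$. Each $J$ meets at most $2d$ of the sets. The correlation matrix of the $f_J$ therefore has absolute row sums at most $Cd$, which gives the bound.

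(b) The function $E[B(e_i^*,e_j^*)\mid e_i,e_j]$ differs from $B(e_i,e_j)$ by at most $4\epsilon\sup|B|$. The density of $(e_i,e_j)$ relative to $\phi\otimes\phi$ is $1+\Omega_{ij}yy'+O(\Omega_{ij}^2)$ in $L^2$. The term $\Omega_{ij}yy'$ thus contributes $\Omega_{ij}\langle B\rangle$, up to the stated error. The term $1$ contributes the integral of $B$ against $\{(1-\epsilon)\phi+\epsilon Q_i\}\otimes\{(1-\epsilon)\phi+\epsilon Q_j\}$. Since $B$ is odd, only the $\epsilon^2$ part of this integral remains. ∎

Let $S^\circ$ be the vector $S$ computed from the true uncontaminated errors $e_i$. In the next theorem, $O_P$ is uniform over designs, parameters and outliers. More precisely, for each error probability it holds with one constant, once $\epsilon+n^{-1/2}+\|\theta\|$ is small enough.

**Theorem 4.** Assume (A1)–(A2) and fix $\beta>0$. Then $S^\circ-ES^\circ=O_P(n^{-1/2})$ and
$$\tilde S=(1+\beta)^{-3}\Gamma_n\theta+(S^\circ-ES^\circ)+O_P\Big((\epsilon+n^{-1/2}+\|\theta\|)^2+\sqrt{\epsilon/n}\Big).\tag{1}$$
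If $\epsilon=o(n^{-1/4})$, $\Gamma_n\to\Gamma$ and $\theta=h/\sqrt n$, then
$$R_{n,\beta}\xrightarrow{\ \mathcal L\ }\chi^2_r\Big(\frac{(1+2\beta)^3}{(1+\beta)^6}\,h^T\Gamma h\Big),\tag{2}$$
uniformly in $b$, $\sigma$, the outliers and bounded $h$.

Appendix B contains the proof. Note that (2) holds even though the bias of $\tilde b$ and $\tilde\sigma$ may be far larger than $n^{-1/2}$.

*Proof of Theorem 2.* By Pinsker's inequality, centred normal laws whose covariance matrices have eigenvalues in $[1/2,3/2]$ satisfy
$$d_{TV}\big(\mathcal N(0,\Omega),\mathcal N(0,\Omega')\big)\le C\|\Omega-\Omega'\|_F.\tag{3}$$
Applying the same contamination to both cannot increase this distance.

(a) If $\|\theta\|\le c\delta_n$, then either $\|\theta\|\le2c\epsilon^2$ or $\|\theta\|\le2cn^{-1/2}$. For small $c$, Theorem 1(a) covers the first case. The second follows from (3) and $\|\Omega_\theta-I\|_F\le\sqrt n\|\Omega_\theta-I\|_\infty$.

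For the upper bound take $\beta=1$. By (1),
$$\tilde S=\tfrac18\Gamma_n\theta+O_P(\delta_n+\|\theta\|^2).$$
Reject when $\|\tilde S\|>C_0\delta_n$. Choose first $C_0$ large, then $C$ large, and finally $c$ small.

(b) Suppose that $\epsilon_n=o(n^{-1/4})$. The convergence in (2) is uniform for each fixed $\beta$. A diagonal argument therefore gives $\beta_n\to0$ such that the chi-square test based on $R_{n,\beta_n}$ has limiting size $\alpha$ and limiting power $\Pi(h)$.

Otherwise, $\epsilon_n\ge\kappa n^{-1/4}$ along a subsequence, for some $\kappa>0$. Theorem 1(a) then applies to $\theta=h/\sqrt n$ for all small $h\ne0$. Along the subsequence the worst-case power is at most $\alpha+o(1)$, whereas $\Pi(h)>\alpha$. ∎

## 5. Level and power analysis at the critical contamination

In this section $b$ and $\sigma$ are known, the errors are AR(1), and
$$\rho=\delta/\sqrt n,\qquad \epsilon=\kappa n^{-1/4},\qquad \delta,\kappa>0 .$$
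Let $\pi_n$ be the supremum of the worst-case power over all tests with worst-case size at most $\alpha\in(0,1)$. Put $z_\alpha=\Phi^{-1}(1-\alpha)$.

Consider finite families $B=(B_1,B_3,B_5,\dots)$ of odd kernels, indexed by odd lags. Define
$$T_B=\frac1{\sqrt n}\sum_j\sum_{t=1}^{n-j}B_j(e_t^*,e^*_{t+j}),\qquad \|B\|^2=\sum_jEB_j(\xi,\xi')^2,$$
$$M(B)=\lim_{N\to\infty}\frac1N\sup_{w\in\mathbb R^N}\sum_j\sum_{t=1}^{N-j}B_j(w_t,w_{t+j}).$$
The limit exists because the suprema are subadditive in $N$ up to a constant. The quantity $M(B)$ takes the place of the gross-error sensitivity. It maximizes over sequences of outliers rather than over a single outlier.

**Theorem 5.** In this setting $\pi_n\to\Phi(D-z_\alpha)$, where
$$D=\sup_{\|B\|>0}\frac{\big(\delta\langle B_1\rangle-2\kappa^2M(B)\big)_+}{\|B\|}.$$
For $\|B\|>0$, the test that rejects when $T_B>\kappa^2M(B)+z_\alpha\|B\|$ has limiting worst-case size $\alpha$. Its limiting worst-case power is
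$$\Phi\Big(\frac{\delta\langle B_1\rangle-2\kappa^2M(B)}{\|B\|}-z_\alpha\Big).\tag{4}$$

The proof is in Appendix C. The point at which detection becomes possible is explicit.

**Corollary 6.** We have
$$\frac{6}{\pi\sqrt{10}}\Big(\delta-\frac{2\pi}3\kappa^2\Big)_+\le D\le\Big(\delta-\frac{2\pi}3\kappa^2\Big)_+ .$$
Hence $\lim\pi_n>\alpha$ if and only if $\delta>2\pi\kappa^2/3$. If $B$ uses lag one only, then (4) is at most $\alpha$ whenever $\delta\le\pi\kappa^2$.

*Proof.* For $s_0,\dots,s_3\in[-1,1]$,
$$|s_0s_1+s_1s_2+s_2s_3-s_0s_3|\le|s_0+s_2|+|s_2-s_0|\le2.\tag{5}$$
This is the inequality of Clauser, Horne, Shimony and Holt (1969), used along a time axis by Leggett and Garg (1985). Take $B_1=3\operatorname{sgn}(yy')$ and $B_3=-\operatorname{sgn}(yy')$. Summing (5) over consecutive quadruples gives $M(B)\le2$. Also $\langle B_1\rangle=6/\pi$ and $\|B\|^2=10$. This proves the lower bound.

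For the upper bound, let $a_t$ be independent with density $ye^{-y^2/2}$ on $(0,\infty)$. For every odd kernel,
$$EB_1(a_1,a_2)=\tfrac\pi2\langle B_1\rangle.$$
Put $w_t=s_{\lceil t/3\rceil}a_t$, with independent symmetric signs $s_1,s_2,\dots$. Pairs from different triples contribute zero in expectation. This removes all lags $j\ge3$ and one third of the pairs at lag one. Using $w_t$ and also $(-1)^tw_t$, we obtain $M(B)\ge\frac\pi3|\langle B_1\rangle|$. Since $|\langle B_1\rangle|\le\|B\|$, the upper bound follows.

If only lag one is present, the sequences $a_t$ and $(-1)^ta_t$ give $M(B)\ge\frac\pi2|\langle B_1\rangle|$. This proves the last statement. ∎

**Example 7.** For the $\beta$-score kernel, $\langle B_1\rangle=(1+\beta)^{-3}$ and $M(B)=\sup\psi^2=1/(e\beta)$. By (4) and the preceding proof, the limiting worst-case power exceeds $\alpha$ exactly when $\rho/\epsilon^2$ exceeds the following value.

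| Statistic | Threshold |
|---|---|
| $\beta$-score | $2(1+\beta)^3/(e\beta)$ |
| $\beta$-score with the most favourable value, $\beta=1/2$ | $27/(2e)\approx4.97$ |
| Signs at lag one | $\pi\approx3.14$ |
| Signs, three times lag one minus lag three | $2\pi/3\approx2.09$ |

The third lag helps for the following reason. To create a large lag-one correlation, the outlier values must keep their sign over long stretches. They then create a lag-three correlation as well, which a weak AR(1) process does not have.

## 6. A distribution-free sign test-statistic

The last statistic of Example 7 needs neither normality nor a scale estimate to keep its level, and it remains useful far above the critical contamination. With $b$ known and $s_t=\operatorname{sgn}(Y_t-x_t^Tb)$, define
$$C_n=\frac1{n-3}\sum_{t=1}^{n-3}\big(s_ts_{t+1}+s_{t+1}s_{t+2}+s_{t+2}s_{t+3}-s_ts_{t+3}\big).$$

**Corollary 8.**

(a) Let the uncontaminated errors be independent, with continuous and possibly different distributions of median zero. For $n\ge4$ and $\tau>0$,
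$$P(C_n>2\epsilon^2+\tau)\le\exp\{-\tau^2(n-3)^2/(128n)\}.$$

(b) For normal AR(1) errors, let $\epsilon\to0$, $\epsilon n^{1/4}\to\infty$ and $\rho=c\epsilon^2$ with $c>0$ fixed. If $c>2\pi/3$, rejecting when $C_n>3c\epsilon^2/\pi$ makes both worst-case error probabilities tend to zero. If $c<\pi/2$, then eventually no test has worst-case power above its worst-case size.

*Proof.* (a) The $s_t$ are independent and $|Es_t|\le\epsilon$, so (5) gives $EC_n\le2\epsilon^2$. Changing one sign changes $C_n$ by at most $16/(n-3)$. The bounded differences inequality gives the result.

(b) Under the alternative, Lemma 3 and (5) give $EC_n\ge(6c/\pi-2-o(1))\epsilon^2$ and $\operatorname{Var}C_n=O(1/n)$. If $c>2\pi/3$, then $2<3c/\pi<6c/\pi-2$. Chebyshev's inequality and (a) prove the first claim. The second is Theorem 1(b). ∎

## 7. Concluding remarks

With outliers that occur independently but take arbitrary values, the two standard regression diagnostics behave differently. A heteroscedasticity test must give up efficiency at about $\sqrt n$ outliers, and an autocorrelation test only at about $n^{3/4}$. At that point the usual remedy of bounding the LM score no longer reaches the optimal threshold.

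The results have three limitations. Independence of the outlier positions is essential to the argument, so patches of outliers are not covered. When $b$ and $\sigma$ are unknown, Theorem 5 still bounds the power from above, but we do not claim that the bound is attained. Finally, when $\epsilon\to0$ and $\epsilon n^{1/4}\to\infty$, the AR(1) threshold constant is located only between $\pi/2$ and $2\pi/3$.

## Appendix A. Proof of Theorem 1

### A.1. A positivity lemma

The induction below is modelled on the proofs of the Lovász local lemma and of Dobrushin's zero-free criterion; see Scott and Sokal (2005). Here the derivatives grow factorially. We control them by always removing the group of variables that has been differentiated most often.

**Lemma 9.** Split finitely many variables into groups. For each group $t$, let $F_t$ be a real smooth function of its variables, with $F_t(0)=1$ and
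$$|\partial^kF_t(0)|\le K^{|k|}\sqrt{|k|!}$$
for every multi-index $k$. Let $\mathcal D=\sum_{j<l}c_{jl}\partial_j\partial_l$, where the real numbers $c_{jl}=c_{lj}$ vanish within groups. Suppose that
$$K^2\sum_{j\in t}\sum_l|c_{jl}|\le\frac1{9e^2}\quad\text{for every }t.$$
Then the series $[e^{\mathcal D}\prod_tF_t](0)$ converges absolutely and is positive.

*Proof.* Rescale the variables so that $K=1$. For a set $V$ of groups, put
$$Z_V^{(k)}=\Big[\partial^ke^{\mathcal D}\prod_{t\in V}F_t\Big](0),\qquad Z_V=Z_V^{(0)},\qquad Z_\emptyset=1 .$$
Let $k_t$ be the number of derivatives in $k$ that fall on group $t$. We show by induction on $|V|$ that
$$Z_V\ge\tfrac12Z_{V\setminus t}>0\quad(t\in V),\qquad |Z_V^{(k)}|\le Z_V\prod_{s\in V}(3e)^{k_s}\sqrt{k_s!}.\tag{6}$$

Choose $t$ with $k_t$ maximal, and expand the exponential of the terms of $\mathcal D$ that involve $t$. The coefficients in the term of order $m$ have absolute sum at most $(9e^2)^{-m}/m!$. Each summand adds $m$ derivatives to $F_t$, and $l_s$ derivatives to each other group $s$, with $\sum_sl_s=m$. By the choice of $t$,
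$$\frac{(k_t+m)!}{k_t!}\le(k_t+m)^m,\qquad\prod_{s\ne t}\frac{(k_s+l_s)!}{k_s!}\le(k_t+m)^m .$$
Now apply (6) to $V\setminus t$ and use $(k_t+m)^m/m!\le e^{k_t+m}$. The term of order $m$ is at most
$$3^{-m}\,e^{k_t}\sqrt{k_t!}\;Z_{V\setminus t}\prod_{s\ne t}(3e)^{k_s}\sqrt{k_s!}\tag{7}$$
in absolute value.

If $k=0$, any $t$ may be chosen. The term $m=0$ equals $Z_{V\setminus t}$, and by (7) the others total at most half of it. This gives the first inequality of (6).

If $k\ne0$, then $k_t\ge1$. Sum (7) over $m$, and use $Z_{V\setminus t}\le2Z_V$ and $3e^{k_t}\le(3e)^{k_t}$. This gives the second inequality.

The same induction applies when all coefficients and derivatives are replaced by their absolute values. All terms are then nonnegative, and (7) shows that the sums are finite. This proves absolute convergence and justifies the rearrangements. ∎

### A.2. Proof of part (a)

Take $b=0$ and $\sigma=1$, and put $\lambda=(1-\epsilon)/\epsilon$. For a finite signed measure $\mu$ on $\mathbb R$, let
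$$\mathcal T\mu=(1-\epsilon)\mu(\mathbb R)\phi+\epsilon\mu.$$
Under independence, a prior $\nu$ on the outlier values gives the observations the law $\mathcal T^{\otimes n}\nu$.

Under $\Omega$, let the outlier values be a random vector $w$, independent of the errors. Writing $\Lambda_y$ for the point mass at $y$, we have
$$(1-\epsilon)\Lambda_{e_i}+\epsilon\Lambda_{w_i}=\mathcal T(\Lambda_{w_i}+\lambda\Lambda_{e_i}-\lambda\phi).$$
So the observations again have law $\mathcal T^{\otimes n}\nu$, now with
$$\nu=E\bigotimes_{i=1}^n(\Lambda_{w_i}+\lambda\Lambda_{e_i}-\lambda\phi).\tag{8}$$
This signed measure has total mass one. It therefore suffices to choose $w$ so that $\nu\ge0$.

Let $\mathcal D_u=\sum_{i<j}\Omega_{ij}\partial_{u_i}\partial_{u_j}$. For every index set $J$, the density of $(e_i)_{i\in J}$ is
$$\Big[e^{\mathcal D_u}\prod_{i\in J}\phi(y_i-u_i)\Big]_{u=0}.\tag{9}$$
This is the formula of Kibble (1945). It follows by expanding $\exp(-\sum_{i<j}\Omega_{ij}\omega_i\omega_j)$ in the Fourier inversion integral. Dominated convergence applies because $\|\Omega-I\|_\infty<1$.

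Let the $w_i$ be independent with the $\mathcal N(0,2)$ density $q_0$. Expanding the finite product (8) and using (9), we find that $\nu$ has density
$$\prod_iq_0(y_i)\cdot\Big[e^{\mathcal D_u}\prod_iF_i\Big](0),\qquad F_i(u_i)=1+\lambda\,\frac{\phi(y_i-u_i)-\phi(y_i)}{q_0(y_i)} .$$
Cramér's inequality for Hermite polynomials states that $|He_k(y)|\le1.09\sqrt{k!}\,e^{y^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). It gives
$$|\phi^{(k)}(y)|\le2\sqrt{k!}\,q_0(y).\tag{10}$$
Since $36e^2<270$, Lemma 9 applies for every $y$, with one variable per group and $K=2/\epsilon$. The density is therefore positive. ∎

### A.3. Proof of part (b)

We let the outliers under the alternative cancel the correlation on every other edge, so that those under the null need only reproduce the remaining edges. By taking marginals, we may assume that $n$ is even.

Put $m_1=E|\xi|=\sqrt{2/\pi}$, and choose $\eta\in(0,1)$ with $cm_1^2<(1-\eta)^2$. Define
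$$q(y)=(1-\eta)\frac{|y|\phi(y)}{m_1}+\eta q_0(y),\qquad s(y)=\frac{(1-\eta)y\phi(y)}{m_1q(y)},$$
$$\mu=\frac{\lambda m_1}{1-\eta},\qquad\gamma=\mu^2\rho .$$
Then $|s|\le1$, $\int sq=0$ and $\lambda y\phi=\mu sq$. Moreover, $|\gamma|$ is bounded by a constant below one. The constants in what follows depend only on $c$ and $\eta$.

Let the pairs $(w_{2t},w_{2t+1})$ be independent, with density
$$q(y)q(y')\{1-\gamma s(y)s(y')\}.$$
Let $w_1$ and $w_n$ be further independent variables with density $q$. Put $\mathcal D_v=-\gamma\sum_t\partial_{v_{2t}}\partial_{v_{2t+1}}$. The density of $(w_i)_{i\in J}$ is then
$$\Big[e^{\mathcal D_v}\prod_{i\in J}q(y_i)\{1+v_is(y_i)\}\Big]_{v=0}.$$
Hence (8) has density $\prod_iq(y_i)\cdot[e^{\mathcal D_u+\mathcal D_v}\prod_if_i](0)$, where
$$f_i=1+v_is(y_i)+\lambda\frac{\phi(y_i-u_i)-\phi(y_i)}{q(y_i)} .$$

Group together the variables of $i=2t-1$ and $j=2t$. The domination used for (9) allows us to apply the within-group part of $\mathcal D_u$ first. This gives the functions
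$$F_t=f_if_j+\frac{\lambda^2}{q(y_i)q(y_j)}\sum_{m\ge1}\frac{\rho^m}{m!}\phi^{(m)}(y_i-u_i)\phi^{(m)}(y_j-u_j).$$
By (10) and $q\ge\eta q_0$,
$$F_t(0)=1+\gamma s(y_i)s(y_j)+O(\epsilon^2)$$
uniformly in $y$. For small $\epsilon$ this is bounded below by a positive constant.

Now change variables to $\hat v_i=v_i+\mu u_i$ and $\hat u_i=u_i/\sqrt\epsilon$. Then
$$f_i=1+\hat v_is(y_i)+\lambda\,\frac{\phi(y_i-\sqrt\epsilon\,\hat u_i)-\phi(y_i)-\sqrt\epsilon\,\hat u_iy_i\phi(y_i)}{q(y_i)} .$$
The last term starts at order two in $\hat u_i$. We have $\lambda\epsilon\le1$, $\lambda^2|\rho|\le c$ and $(m+k)!\le2^{m+k}m!\,k!$. Together with (10), these show that $F_t/F_t(0)$ satisfies the derivative bound of Lemma 9 in the new variables, with $K$ independent of $\epsilon$, $n$ and $y$.

It remains to transform the between-group part of $\mathcal D_u+\mathcal D_v$. We have $\partial_v=\partial_{\hat v}$ and $\partial_u=\mu\partial_{\hat v}+\epsilon^{-1/2}\partial_{\hat u}$.

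* On an edge $(2t,2t+1)$, the coefficient of $\partial_{\hat v}\partial_{\hat v}$ is $\rho\mu^2-\gamma=0$.
* The other coefficients on that edge are $O(\epsilon^{1/2})$.
* For $|i-j|\ge2$, the coefficients are $O(|\rho|^{|i-j|}\epsilon^{-2})$, and their sum over $j$ is $O(\epsilon^2)$.

The total for each group is thus $O(\epsilon^{1/2})$. The change of variables leaves the value of each power of the operator unchanged. For small $\epsilon$, Lemma 9 gives $\nu\ge0$. ∎

## Appendix B. Proof of Theorem 4

*The estimators.* Put $a=\epsilon+n^{-1/2}$ and $\eta=Ha$, with $H$ large and $\eta$ small. Consider the convex function
$$G(t)=\frac1{n\eta^2}\sum_i\big(|e_i^*-\eta x_i^Tt|-|e_i^*|\big).$$
For $\|t\|\le2$ its summands are bounded by $2L\eta$. Hence
$$EG(t)=\phi(0)\,\frac1n\sum_i(x_i^Tt)^2+O(1/H+\eta),$$
and Lemma 3(a) gives $\operatorname{Var}G(t)=O(H^{-2})$.

A convex function that is close enough to this positive definite quadratic on a fine enough finite grid is uniformly close to it on the unit ball (Pollard, 1991). Its minimizers then lie in that ball. By Chebyshev's inequality on the grid, $\|\tilde b-b\|\le\sigma\eta$ with probability $1-O(H^{-2})$.

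Applying Lemma 3(a) to the counts $\sum_i1\{|e_i^*|\le y\}$ shows that the median of the $|e_i^*|$ is $\Phi^{-1}(3/4)+O_P(a)$. Replacing $b$ by $\tilde b$ moves this median by at most $L\|\tilde b-b\|/\sigma$. Therefore
$$\tau=\big((\tilde b-b)/\sigma,\ \log(\tilde\sigma/\sigma)\big)=O_P(a).$$

*The expansion.* As a function of $\tau$ near zero, $S$ has bounded second derivatives, uniformly in the data. This is because $\psi$ and its derivatives decrease faster than any power.

Each term of the gradient at zero is bounded and retains one undifferentiated factor $\psi$. Its mean vanishes for independent uncontaminated errors, and so is $O(\epsilon+\|\theta\|)$ in general. By Lemma 3(a), the gradient is $O_P(a+\|\theta\|)$. It follows that
$$\tilde S-S(b,\sigma)=O_P\big(a(a+\|\theta\|)\big).$$

Since $E[\xi\psi(\xi)]=(1+\beta)^{-3/2}$, Lemma 3(b) and (A2) give
$$ES(b,\sigma)=(1+\beta)^{-3}\Gamma_n\theta+O\big((\epsilon+\|\theta\|)^2\big).$$
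Each summand of $S(b,\sigma)-S^\circ$ is bounded, and is nonzero with probability at most $2\epsilon$. By Lemma 3(a), this difference has variance $O(\epsilon/n)$, while $S^\circ$ has variance $O(1/n)$. This proves (1).

*The limit law.* Write the error vector as $\Omega_\theta^{1/2}\zeta$, with $\zeta\sim\mathcal N(0,I)$. Let $W_k(\cdot)$ denote $nS_k^\circ$ as a function of the error vector. Its gradient has norm $O(\sqrt n)$ and Lipschitz constant $O(1)$. The gradient of
$$\zeta\mapsto W_k(\Omega_\theta^{1/2}\zeta)-W_k(\zeta)$$
therefore has norm $O\big(\|\theta\|(\sqrt n+\|\zeta\|)\big)$. By the Gaussian Poincaré inequality, this difference has variance $O(n\|\theta\|^2)=O(1)$. Hence
$$\sqrt n(S^\circ-ES^\circ)=n^{-1/2}W(\zeta)+o_P(1).$$

The vector $n^{-1/2}W(\zeta)$ has mean zero and covariance $(1+2\beta)^{-3}\Gamma_n$. It is a normalized sum of bounded variables whose dependency graph has bounded degree, so it is asymptotically normal (Janson, 1988). When $\epsilon=o(n^{-1/4})$, the remainder in (1) is $o_P(n^{-1/2})$. This gives (2). ∎

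## Appendix C. Proof of Theorem 5

### C.1. The tests based on $T_B$

Under the alternative, Lemma 3(b) gives
$$ET_B=\delta\langle B_1\rangle+\frac{\kappa^2}n\sum_{j,t}\iint B_j\,dQ_t\,dQ_{t+j}+o(1).$$
Under the null the first term is absent. The supremum of the second term over the outliers tends to $\kappa^2M(B)$, and fixed outlier values suffice to approach it. The map $w_t\mapsto(-1)^tw_t$ reverses its sign, so its infimum tends to $-\kappa^2M(B)$.

By Lemma 3(a), $T_B-ET_B$ differs by $O_P(\sqrt\epsilon)$ from the centred statistic computed on uncontaminated data. Under the null, the latter tends to $\mathcal N(0,\|B\|^2)$ by the central limit theorem for finitely dependent sequences, since terms from different pairs are uncorrelated.

Under the alternative it has the same limit, by Le Cam's third lemma. Indeed, the AR(1) log-likelihood ratio is
$$\delta n^{-1/2}\sum_te_te_{t+1}-\delta^2/2+o_P(1),$$
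so the uncentred statistic is shifted by $\delta\langle B_1\rangle$, which is also its limiting mean.

This proves the size statement and (4). Use these tests at levels slightly below $\alpha$, or the constant test if $D=0$. We obtain $\liminf\pi_n\ge\Phi(D-z_\alpha)$.

### C.2. No test does better

As in Rieder (2000), we reduce the problem to a distance between convex sets. Here the sets are generated by stationary sequences of outliers.

*Least favourable sequences.* Fix an even $N$ and a finite symmetric partition of $\mathbb R\setminus\{0\}$ into intervals. Let $\mathcal H$ be the finite-dimensional space of families $(B_1,B_3,\dots,B_{N-1})$ that are constant on products of cells. Give it the Euclidean norm $\|\cdot\|$.

Given a stationary random sequence of cells, draw the $w_t$ conditionally independently from $\phi$ restricted to those cells. Let $g_j$ be the part, odd in each argument, of the density of $(w_0,w_j)$ relative to $\phi\otimes\phi$. The families $g=(g_1,g_3,\dots,g_{N-1})$ obtained in this way form a compact convex set $\mathcal G\subset\mathcal H$. The inner product of $B\in\mathcal H$ with $g$ is $\sum_jEB_j(w_0,w_j)$.

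The support function of $\mathcal G$ is $M(B)$. Averaging over time shows that it is at most $M(B)$. For the reverse inequality, repeat a long maximizing word of cells periodically, with a uniformly random origin. The value $w_t=0$ is never needed in such a word, since by oddness one of the values $\pm1$ does at least as well.

Let $\ell$ be the projection of $(yy',0,\dots,0)$ onto $\mathcal H$. The distance from $\delta\ell$ to $2\kappa^2\mathcal G$ is
$$\sup_{B\in\mathcal H,\ \|B\|=1}\big(\delta\langle B_1\rangle-2\kappa^2M(B)\big)_+\le D .$$
So there is a stationary sequence with
$$\sum_{j<N,\ j\text{ odd}}\big\|\delta yy'1\{j=1\}-2\kappa^2g_j\big\|^2\le D^2+\delta^2\|yy'-\ell_1\|^2 .\tag{11}$$
Multiplying the whole sequence by an independent symmetric sign does not change $g$. We may therefore assume that its law is invariant under a global change of sign.

*The priors.* Under the null, take as outlier values independent copies of $(w_1,\dots,w_N)$ in consecutive blocks. Use independent copies of $w_1$ for the leftover indices. Under the alternative, multiply the $t$-th value by $(-1)^t$.

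The two priors have the same one-dimensional marginals, with an even bounded density $\bar q$ relative to $\phi$. Within a block, their pair densities agree at even lags. At an odd lag $j$, the alternative one minus the null one equals $-2g_j$.

Replace the AR(1) matrix by the matrix $\Omega'$ that keeps only the lag-one correlations within complete blocks. The squared Frobenius distance between the two is at most $2\delta^2/N+o(1)$. By (3), the power of any test changes by at most $C\delta/\sqrt N+o(1)$. The blocks are now independent and identically distributed under each hypothesis. The leftover observations are independent of them and have the same law under both.

*The likelihood ratio.* Take as reference law for a block the product of the densities $(1-\epsilon+\epsilon\bar q)\phi$. Its density relative to $\phi^{\otimes N}$ tends uniformly to one.

Let $q_t$ be the bounded random density, relative to $\phi$, of the $t$-th outlier given its cell. Relative to the reference law, the null density of a block is
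$$E\prod_{t=1}^N\Big(1+\epsilon\frac{q_t(y_t)-\bar q(y_t)}{1-\epsilon+\epsilon\bar q(y_t)}\Big)=1+\epsilon^2\sum_{s<t}\operatorname{Cov}\big(q_s(y_s),q_t(y_t)\big)+O(\epsilon^3),$$
uniformly in $y$.

The alternative density has the same expansion, with its own prior, plus $\rho\sum_{t<N}y_ty_{t+1}+o(\rho)$ in $L^2$. To see this, note that the uncontaminated block density is $1+\rho\sum_{t<N}y_ty_{t+1}+O(\rho^2)$ in $L^2(\phi^{\otimes N})$. Contamination with a bounded outlier density acts on this space as the identity plus an operator of norm $O(\epsilon)$.

The two block densities therefore have the form $1+n^{-1/2}G_i+o(n^{-1/2})$ in $L^2$, for $i=0,1$, where
$$G_1-G_0=\sum_{s<t,\ t-s\text{ odd}}\big\{\delta y_sy_t1\{t-s=1\}-2\kappa^2g_{t-s}(y_s,y_t)\big\}.$$
The summands are orthogonal. Hence $\|G_1-G_0\|^2/N$ is at most the left side of (11).

There are $\lfloor n/N\rfloor$ independent blocks. By the usual second-order expansion of the log-likelihood ratios and Le Cam's third lemma, the Neyman–Pearson test between the two mixtures has limiting power $\Phi(\|G_1-G_0\|/\sqrt N-z_\alpha)$.

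A test with worst-case size $\alpha$ has size at most $\alpha$ under the null mixture. Its worst-case power is at most its power averaged over the alternative prior. Consequently,
$$\limsup_n\pi_n\le\Phi\Big(\sqrt{D^2+\delta^2\|yy'-\ell_1\|^2}-z_\alpha\Big)+\frac{C\delta}{\sqrt N}.$$
Refining the partition and letting $N\to\infty$ completes the proof. ∎
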